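# Bagging a Large Dimensional SVM Amounts to Changing Its Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider support vector machines averaged over random resamples of the training set (bagging, or under-bagging for imbalanced classes), when the number $n$ and the dimension $p$ of the data are comparable. We prove that the averaged hyperplane asymptotically solves a single convex problem on all the data, with the same ridge penalty and an explicit new loss. Such an equivalence was known for the square loss. Here it is established for the hinge, logistic and other convex losses, and for non-Gaussian classes with different covariances. As consequences, three fits suffice to compute the infinite ensemble, a fit on undersampled data behaves as a full-data fit plus Gaussian noise, and, once the loss is optimized, adding data to either class cannot asymptotically increase a convex test risk.

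## 1. Introduction

Large dimensional statistics has shown that several intuitions about classifiers fail when $p$ is comparable to $n$. An example appears in the analysis of support vector machines (SVM) by (Mai & Couillet). Their leave-one-out argument expresses each dual coefficient as a clipped linear function of a leave-one-out margin. They deduce that enlarging one class can lower the accuracy, and conclude that the SVM must be improvable in this respect. The usual remedy is to discard points of the larger class at random and to average over the draws (Breiman, 1996; Wallace et al., 2011). In fixed dimension, resampling essentially reweights the classes (Elkan, 2001). In large dimension the two procedures differ (Takahashi, 2024), and one may ask what the ensemble actually computes.

The answer is known for the square loss. An ensemble of subsampled ridge estimators behaves as one ridge estimator with a larger penalty (LeJeune et al., 2020; Du et al., 2023). This is proved for the estimators themselves, and for general data, in (Patil & Du, 2023), where it settles a question of (Nakkiran et al., 2021) on the monotonicity of tuned ridge regression. For other losses, existing results give the limiting *risk* of the ensemble through scalar equations, for Gaussian data (Bellec & Koriyama, 2024; Clarté et al., 2024; Koriyama et al., 2024; Takahashi, 2024). To our knowledge, they do not identify the ensemble with a single estimator. Closest in spirit is (Malzahn & Opper, 2003), where bootstrap averages of SVMs are approximated by a non-rigorous replica calculation with Gaussian leave-one-out margins.

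This article shows that **the ensemble minimizes an ordinary empirical risk for another convex loss**. The hyperplane is linear in the dual coefficients, so bagging averages the clipped function of (Mai & Couillet) over the resampling. We prove that the average is again the dual response of a convex loss. This loss is a proximal average (Bauschke et al., 2008) and involves two scalars per class. The result gives a precise form, for convex learning, to the view of bagging as smoothing (Bühlmann & Yu, 2002). It also covers data for which Gaussian performance formulas fail (Yaakoubi et al., 2026).

The equivalence answers the question on class sizes: for any convex Lipschitz test loss, whatever a convex fit achieves on part of the data, another convex fit achieves on all of it. It also yields an algorithm which, for smooth losses, matches with three fits the accuracy of nearly $n$ bagged fits.

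Section 2 develops the proof. It combines the leave-one-out expansion of (El Karoui et al., 2013; El Karoui, 2013) with a martingale argument in the resampling weights. Section 3 states and discusses the results, and Section 4 concludes.

## 2. Technical Aspects

### 2.1. System Model

We observe independent vectors $x_1,\dots,x_n\in\mathbb R^p$. Of these, $n_1$ belong to class $\mathcal C_1$ (label $y_i=-1$) and $n_2$ to class $\mathcal C_2$ (label $y_i=1$). Within $\mathcal C_k$ they share a law with mean $\mu_k$ and covariance $C_k$. The constants $K\ge1$ and $(K_s)_{s\ge1}$ are fixed, and $L\geq 1$.

**Assumption 1 (data).** We have $p\le Kn$, $n_k\ge n/K$ and $\|\mathbb E x_ix_i^{\mathsf T}\|\le K$. For every symmetric matrix $M$ and every $s$,
$$\|x_i^{\mathsf T}Mx_i-\mathbb E x_i^{\mathsf T}Mx_i\|_{L^s}\le K_s\|M\|_F .$$

For bounded means and covariances, this covers Gaussian classes, affine images of independent entries with bounded moments (Bai & Silverstein, 2010, Lemma B.26), and Lipschitz images of Gaussian vectors (Adamczak, 2015).

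**Assumption 2 (resampling).** The weights $\pi_i\ge0$ are independent of each other and of the data. Their law depends only on the class, $\mathbb E\pi_i\ge1/K$, and $\|\pi_i\|_{L^s}\le K_s$ for every $s$.

Bernoulli weights describe undersampling. Poisson weights describe the bootstrap and oversampling.

**Assumption 3 (losses).** The losses $\ell_1,\ell_2$ are convex on $\mathbb R$. With $\ell_k'$ any one-sided derivative,
$$|\ell_k(0)|,\ |\ell_k'(0)|\le L,\qquad |\ell_k'(u)-\ell_k'(v)|\le L(1+|u-v|).$$

We omit the class index when it is determined by the observation. For $\lambda\in\{0,1\}$, let $(\beta^\pi,b^\pi)$ be any measurable minimizer of
$$F^\pi(\beta,b)=\frac12\|\beta\|^2+\frac\lambda2b^2+\frac1n\sum_{i=1}^n\pi_i\,\ell\big(y_i(\beta^{\mathsf T}x_i+b)\big).\tag{1}$$
The soft-margin SVM of (Mai & Couillet) has $\ell(u)=\tau(1-u)_+$, $\lambda=0$ and $\pi_i=1$.

When the offset is free ($\lambda=0$), we also require $\ell_k(u)\ge(-u)_+/L$. In that case we set $(\beta^\pi,b^\pi)=0$ if some class has total weight below $n/(2K^2)$. This exceptional event has exponentially small probability, by the lower tail bound for sums of nonnegative variables.

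Writing $\mathbb E_\pi$ for expectation over the weights alone, the **bagged classifier** is
$$(\bar\beta,\bar b)=\mathbb E_\pi(\beta^\pi,b^\pi).$$

*Notation.* The variable $\xi$ is standard Gaussian and independent of everything else, and $\Phi$ is its distribution function. We write $Y\prec t$ if
$$\|Y\|_{L^s}\le c(s,\varepsilon)\,n^\varepsilon L^Ct\qquad\text{for all }s\ge1,\ \varepsilon>0.$$
Here $C$ denotes an absolute constant, and $c(s,\varepsilon)$ may also depend on $K$ and $(K_s)$. Vectors and matrices are measured in Euclidean and operator norm. The relation is preserved by products, conditional expectations and maxima over polynomially many indices.

The data matrix $X$ satisfies $\|X\|\prec\sqrt n$. Indeed $\|x_i\|^2\prec n$, and one applies the matrix Chernoff bound (Tropp, 2012) after truncating at $\|x_i\|^2\le n^{1+\varepsilon}$.

### 2.2. Technical Arguments

#### 2.2.1. Optimization Problems

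Take a loss $\ell$, a scalar weight $\pi$, and numbers $V>0$, $r\ge0$. The **bagged loss** is
$$\tilde\ell(u)=\inf_{\mathbb EA=0}\ \mathbb E\Big[\pi\,\ell\big(u+\sqrt r\,\xi+VA\big)+\frac V2A^2\Big],\tag{2}$$
where $A$ ranges over square integrable functions of $(\pi,\xi)$. Given one pair $(V,r)$ per class, let $(\tilde\beta,\tilde b)$ minimize
$$\tilde F(\beta,b)=\frac12\|\beta\|^2+\frac\lambda2b^2+\frac1n\sum_{i=1}^n\tilde\ell\big(y_i(\beta^{\mathsf T}x_i+b)\big).\tag{3}$$
This problem uses every observation and has no random weights.

To compute $\tilde\ell$, let $g(\eta)=g(\eta;\pi,V)$ be the unique $a$ with $-a\in\pi\,\partial\ell(\eta+Va)$. Thus $P(\eta)=\eta+Vg(\eta)$ is the proximal map of $V\pi\ell$. Monotonicity of $\partial\ell$ gives $|g(\eta)|\le\pi|\ell'(\eta)|$. Set
$$\bar g(\eta)=\mathbb E\,g(\eta+\sqrt r\,\xi;\pi,V).$$

**Lemma 1.** *The function $\tilde\ell$ is finite and convex. Every $u\in\mathbb R$ can be written $u=\eta+V\bar g(\eta)$. The infimum in (2) is then attained at $A=g(\eta+\sqrt r\xi)-\bar g(\eta)$, and $-\bar g(\eta)\in\partial\tilde\ell(u)$.*

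*Proof.* Convexity follows from joint convexity in $(u,A)$. The map $\eta\mapsto\eta+V\bar g(\eta)=\mathbb EP(\eta+\sqrt r\xi)$ is onto, because each $P$ is nondecreasing, 1-Lipschitz and unbounded in both directions.

Write $g=g(\eta+\sqrt r\xi)$. We have $u+\sqrt r\xi+VA=P(\eta+\sqrt r\xi)$, and $-g$ is a subgradient of $\pi\ell$ at this point. So replacing $(u,A)$ by an admissible $(u',A')$ increases the expectation in (2) by at least
$$-\bar g(\eta)(u'-u)+V\,\mathbb E[(A-g)(A'-A)].$$
The last term vanishes, since $A-g$ is constant and $A'-A$ is centered. ∎

We call **smooth case** the case where $\lambda=1$ and the losses are $C^4$ with derivatives of orders 2, 3, 4 bounded by $L$. There we set $\delta=1$, $\lambda_\delta=1$ and leave (1) unchanged.

Otherwise we fix $\delta\in[n^{-1/2},1]$ and study a **regularized problem**. In it, $\lambda$ becomes $\lambda_\delta=\max(\lambda,\delta^2)$ and $\ell$ becomes $\ell^\delta(u)=\mathbb E\ell(u+\delta\xi)$. By Assumption 3 and Gaussian integration by parts,
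$$0\le\ell^\delta-\ell\le2L\delta,\qquad \|(\ell^\delta)^{(j)}\|_\infty\le\Lambda:=CL\delta^{-3}\quad(j=2,3,4).\tag{4}$$

Until Section 2.2.5, everything refers to the regularized problem and the superscript $\delta$ is dropped. We write $Y=O(t)$ for $Y\prec\delta^{-C}t$. With $z_i=y_i(x_i,\lambda_\delta^{-1/2})$ and $w=(\beta,\lambda_\delta^{1/2}b)$, the objective is
$$F^\pi(w)=\frac12\|w\|^2+\frac1n\sum_i\pi_i\ell(z_i^{\mathsf T}w).$$
The matrix $Z$ with rows $z_i^{\mathsf T}$ has norm $O(\sqrt n)$. For $i\in\mathcal C_k$, let $\Sigma_k=\mathbb Ez_iz_i^{\mathsf T}=O(1)$. For $v$ and $M$ independent of $z_i$, Assumption 1 gives
$$v^{\mathsf T}z_i=O(1)\|v\|,\qquad Mz_i=O(1)\|M\|_F,\qquad z_i^{\mathsf T}Mz_i-\operatorname{tr}\Sigma_kM=O(1)\|M\|_F.\tag{5}$$

Implicit differentiation gives
$$P'=\frac1{1+V\pi\ell''(P)},\qquad \partial_\eta g=-\pi\ell''(P)P',\qquad\partial_Vg=g\,\partial_\eta g.\tag{6}$$
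Hence the first three $\eta$-derivatives of $g$ and $P$ are bounded by a polynomial in $(\pi,V,\Lambda)$. Lemma 1 and Jensen's inequality give
$$0\le\tilde\ell''=\frac{-\bar g'}{1+V\bar g'}\le\Lambda\,\mathbb E\pi\,(1+V\Lambda\,\mathbb E\pi).\tag{7}$$

#### 2.2.2. Leave-one-out

Let $w=w[\pi]$ be the minimizer. A subscript $(i)$ means that $\pi_i$ is set to zero. Define
$$u_i=z_i^{\mathsf T}w,\quad a_i=-\pi_i\ell'(u_i),\quad D_i=\pi_i\ell''(u_i),\quad Q=\Big(I+\frac1n\sum_jD_jz_jz_j^{\mathsf T}\Big)^{-1},$$
$$\eta_i=z_i^{\mathsf T}w_{(i)},\qquad\nu_i=\frac1nz_i^{\mathsf T}Q_{(i)}z_i,\qquad\hat a_i=g(\eta_i;\pi_i,\nu_i).$$
Let $Q_i^\circ$ be obtained from $Q$ by deleting the term $j=i$, the other $D_j$ being unchanged. Optimality reads
$$w=\frac1n\sum_ia_iz_i.\tag{8}$$
By strong convexity, $\|w\|\le\|\nabla F^\pi(0)\|=O(1)$, and likewise for $w_{(i)}$. By (5), $\eta_i$, $\nu_i$ and $\hat a_i$ are $O(1)$.

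A quantity is called *$i$-free* if it depends only on weights and on observations other than $x_i$. The next lemma uses only the moment bounds on the weights and their independence from the data. It therefore also applies after some weights have been set to zero.

**Lemma 2.** *For $i\neq j$:*

*(a) $w-w_{(i)}=\frac1n\hat a_iQ_{(i)}z_i+O(n^{-1})$. In particular $w-w_{(i)}=O(n^{-1/2})$, and $v^{\mathsf T}(w-w_{(i)})=O(n^{-1})\|v\|$ for $i$-free $v$.*

*(b) $u_i=\eta_i+\nu_i\hat a_i+O(n^{-1/2})$, $\ a_i=\hat a_i+O(n^{-1/2})$ and $z_j^{\mathsf T}(w-w_{(i)})=O(n^{-1/2})$.*

*(c) $Q_i^\circ-Q_{(i)}=O(n^{-1/2})$, $\ \|Q-Q_{(i)}\|_F=O(1)$ and $\operatorname{tr}\Sigma_k(Q-Q_{(i)})=O(1)$ for $k=1,2$.*

*(d) $w-w_{(i)}-w_{(j)}+w_{(ij)}=O(n^{-1})$.*

*Proof.* Let $\hat w=w_{(i)}+\hat a_iQ_{(i)}z_i/n$. By (5), $z_j^{\mathsf T}(\hat w-w_{(i)})=O(n^{-1/2})$ for $j\ne i$. The $i$-th term of $\nabla F^\pi(\hat w)$ equals $-\hat a_iz_i/n$. It cancels the linearization of the other terms at $w_{(i)}$, so
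$$\nabla F^\pi(\hat w)=\frac1n\sum_{j\ne i}e_jz_j,\qquad|e_j|\le\pi_j\Lambda\,|z_j^{\mathsf T}(\hat w-w_{(i)})|^2=O(n^{-1}).$$
Thus $\|w-\hat w\|\le\|Z\|\|e\|/n=O(n^{-1})$. With (5) and $\|z_j\|=O(\sqrt n)$, this proves (a) and (b).

For (c), let $E=\frac1n\sum_{j\ne i}(D_j-D_{(i)j})z_jz_j^{\mathsf T}$. By (b), $E=O(n^{-1/2})$, and hence
$$Q_i^\circ=Q_{(i)}-Q_{(i)}EQ_{(i)}+O(n^{-1}).$$
The matrix $Q-Q_i^\circ$ has rank at most one and norm at most one, so the first two bounds follow. Put $\kappa_j=z_j^{\mathsf T}Q_{(i)}\Sigma_kQ_{(i)}z_j/n=O(1)$. A Taylor expansion of $\ell''$ gives
$$\operatorname{tr}\Sigma_kQ_{(i)}EQ_{(i)}=v^{\mathsf T}(w-w_{(i)})+O(1),\qquad v=\sum_{j\ne i}\pi_j\ell'''(z_j^{\mathsf T}w_{(i)})\kappa_jz_j.$$
The vector $v$ is $i$-free with norm $O(n)$, so (a) gives the third bound.

For (d), apply (a) to the index $i$, with and without observation $j$. The $i$-free differences $w_{(i)}-w_{(ij)}$ and $Q_{(i)}-Q_{(ij)}$ have Euclidean norm $O(n^{-1/2})$ and Frobenius norm $O(1)$, respectively. By (5), $(Q_{(i)}-Q_{(ij)})z_i=O(1)$, and the two versions of $(\eta_i,\nu_i)$ differ by $O(n^{-1/2})$. By (6), so do the two versions of $\hat a_i$. Subtracting the expansions proves (d). ∎

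Let $w'$ be the solution for a second weight vector, coupled with $\pi$ in any way, and let $B=O(1)$ be a deterministic matrix. Writing $w'=w'_{(i)}+O(n^{-1/2})$ and using (a), we get
$$(w-w_{(i)})^{\mathsf T}Bw'=O(n^{-1}).\tag{9}$$

#### 2.2.3. Statistics of the Resampled Hyperplane

We use Burkholder's inequality (Hall & Heyde, 1980) in the following form: a sum of $n$ martingale differences, each $O(n^{-1})$, is $O(n^{-1/2})$.

**Lemma 3.** *Let primes refer to an independent copy $\pi'$ of $\pi$, with the same data. Let $v,B=O(1)$ be deterministic. Each of*
$$\frac1n\operatorname{tr}\Sigma_kQ,\quad v^{\mathsf T}w,\quad w^{\mathsf T}Bw,\quad w^{\mathsf T}Bw',\quad\frac1n\sum_jf_j(u_j,u_j',\pi_j,\pi_j')$$
*is within $O(n^{-1/2})$ of its expectation. Here the deterministic functions $f_j$, and their derivatives in $(u,u')$ up to order two, are assumed bounded by $O(1)(1+|u|+|u'|+\pi+\pi')^C$.*

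*Proof.* Let $T$ be one of these quantities and $T_{(i)}$ its version without observation $i$. It suffices to show that $T-T_{(i)}=O(n^{-1})$, and then to reveal the triples $(z_i,\pi_i,\pi_i')$ one at a time. For the first four quantities, use Lemma 2 and (9).

For the last, expand the terms $j\ne i$ at $(w_{(i)},w'_{(i)})$. The linear part is $v_1^{\mathsf T}(w-w_{(i)})+v_2^{\mathsf T}(w'-w'_{(i)})$ with $i$-free $v_1,v_2=O(1)$. It is $O(n^{-1})$ by (a). The quadratic remainder and the term $j=i$ are $O(n^{-1})$ by (b). ∎

Let $\bar w=\mathbb E_\pi w$ and $\|v\|_k^2=v^{\mathsf T}\Sigma_kv$. The two scalars attached to class $k$ are
$$V_k=\frac1n\mathbb E\operatorname{tr}\Sigma_kQ,\qquad r_k=\mathbb E\|w-\bar w\|_k^2.\tag{10}$$
By (5), Lemma 2(c) and Lemma 3,
$$\nu_i=V_k+O(n^{-1/2})\quad(i\in\mathcal C_k),\qquad\|w-\bar w\|_k^2=r_k+O(n^{-1/2}).\tag{11}$$
For the second estimate, expand the square into $w^{\mathsf T}\Sigma_kw$ and conditional expectations of $w^{\mathsf T}\Sigma_kw'$.

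We now show that the resampling noise is Gaussian conditionally on the data, although the data need not be.

**Lemma 4.** *Let $z$ be a new observation of class $k$. There is $Y=O(n^{-1/2})$, depending on $z$ and the data, such that for all $\varphi\in C^3$,*
$$\big|\mathbb E_\pi\varphi(z^{\mathsf T}w)-\mathbb E_\xi\varphi(z^{\mathsf T}\bar w+\sqrt{r_k}\,\xi)\big|\le Y\big(\|\varphi''\|_\infty+\|\varphi'''\|_\infty\big).$$
*For $i\in\mathcal C_k$, the same holds with $(z,w,\bar w)$ replaced by $(z_i,w_{(i)},\mathbb E_\pi w_{(i)})$.*

*Proof.* We start with a version of Lindeberg's bound. Let $X_j$ be martingale differences with conditional variances $\sigma_j^2$, and let $S=\sum_j\sigma_j^2$. For every $r\ge0$,
$$\Big|\mathbb E\varphi\Big(\sum_jX_j\Big)-\mathbb E\varphi(\sqrt r\xi)\Big|\le\|\varphi'''\|_\infty\sum_j\mathbb E|X_j|^3+\frac12\|\varphi''\|_\infty\mathbb E|S-r|.\tag{12}$$

To prove it, choose predictable $\theta_j\in[0,1]$ with $\sum_j\theta_j^2\sigma_j^2=\min(S,r)$. They equal 1 before the cumulative variance first exceeds $r$, and 0 after that step. Let $M_j=\sum_{l\le j}\theta_lX_l$. Evaluate at $M_j$ the convolution of $\varphi$ with a Gaussian of variance $r-\sum_{l\le j}\theta_l^2\sigma_l^2$, and telescope in $j$. The first two conditional moments match at each step, which gives the first term of (12). Removing the final convolution costs at most $\frac12\|\varphi''\|_\infty\mathbb E(r-S)_+$. On the event $\theta_j<1$ we have $M_n=M_{j-1}+\theta_jX_j$. So, by Taylor's formula, replacing $M_n$ by $\sum_jX_j$ costs at most
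$$\|\varphi''\|_\infty\,\mathbb E\sum_j\big[\theta_j(1-\theta_j)+\tfrac12(1-\theta_j)^2\big]\sigma_j^2=\tfrac12\|\varphi''\|_\infty\mathbb E(S-r)_+ .$$
This proves (12).

Now let $\mathbb E_j$ average over $\pi_{j+1},\dots,\pi_n$, and put
$$d_j=(\mathbb E_j-\mathbb E_{j-1})w=(\mathbb E_j-\mathbb E_{j-1})(w-w_{(j)}),\qquad\Gamma=\sum_j\mathbb E_{j-1}d_jd_j^{\mathsf T}.$$
Apply (12) to $X_j=z^{\mathsf T}d_j=O(n^{-1/2})$, conditionally on $z$ and the data. The third moments sum to $O(n^{-1/2})$, and $S=z^{\mathsf T}\Gamma z$. By (5), it remains to prove
$$\|\Gamma\|_F=O(n^{-1/2}),\qquad\operatorname{tr}\Sigma_k\Gamma=r_k+O(n^{-1/2}).\tag{13}$$

Let $j\ne l$, and let $w,w'$ correspond to two arbitrarily coupled copies of $\pi$. By Lemma 2(d), $w'-w'_{(l)}$ is within $O(n^{-1})$ of the $j$-free vector $w'_{(j)}-w'_{(jl)}=O(n^{-1/2})$. Lemma 2(a) then gives
$$(w-w_{(j)})^{\mathsf T}(w'-w'_{(l)})=O(n^{-3/2}).$$
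Each conditional expectation in $\Gamma$ can be realized by redrawing some weights, which produces such copies. Therefore
$$\operatorname{tr}\big(\mathbb E_{j-1}[d_jd_j^{\mathsf T}]\ \mathbb E_{l-1}[d_ld_l^{\mathsf T}]\big)=O(n^{-3}).$$
The $n$ terms with $j=l$ are each $O(n^{-2})$. Summing proves the first bound in (13).

Next,
$$\|w-\bar w\|_k^2-\operatorname{tr}\Sigma_k\Gamma=\sum_j\Big[\|d_j\|_k^2-\mathbb E_{j-1}\|d_j\|_k^2+2d_j^{\mathsf T}\Sigma_k(\mathbb E_{j-1}w-\bar w)\Big].$$
The summands are martingale differences, and they are $O(n^{-1})$ by (9). Burkholder's inequality and (11) give the second bound in (13).

The same proof applies when $\pi_i=0$, in which case $z_i$ is a new observation. By (9), this changes $r_k$ by $O(n^{-1})$. ∎

#### 2.2.4. Averaging the Optimality Conditions

For each class, take $V>0$ and $r\ge0$ with
$$V=V_k+O(n^{-1/2}),\qquad r=r_k+O(n^{-1/2}).\tag{14}$$
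They may depend on the data and on auxiliary randomness, but not on the weights being averaged. By Lemma 2(b), (6) and (11),
$$a_i=g(\eta_i;\pi_i,V)+O(n^{-1/2}),\qquad u_i=\eta_i+Va_i+O(n^{-1/2}).\tag{15}$$
This is the counterpart of Equation (11) in (Mai & Couillet), with $V$ in the role of their $(p-n_b)\sigma^2/n$.

Given the data, $\pi_i$ and $\eta_i$ are independent. We may therefore average (15) over $\pi_i$, and then apply Lemma 4 to $\varphi(\eta)=\mathbb E_{\pi_i}g(\eta;\pi_i,V)$. With bars denoting $\mathbb E_\pi$,
$$\bar a_i=\bar g(\bar\eta_i)+O(n^{-1/2}),\qquad\bar u_i=\bar\eta_i+V\bar g(\bar\eta_i)+O(n^{-1/2}).\tag{16}$$
Lemma 1 and (7) now give $\tilde\ell'(\bar u_i)=-\bar a_i+O(n^{-1/2})$. Since $\bar u_i=z_i^{\mathsf T}\bar w$, and $\bar w=\frac1n\sum_i\bar a_iz_i$ by (8),
$$\nabla\tilde F(\bar w)=\frac1n\sum_i\big(\bar a_i+\tilde\ell'(\bar u_i)\big)z_i=O(n^{-1/2}).$$
If $\tilde w$ minimizes $\tilde F$, strong convexity yields
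$$\bar w-\tilde w=O(n^{-1/2}),\qquad\tilde F(\bar w)-\min\tilde F=O(n^{-1}).\tag{17}$$

#### 2.2.5. Nonsmooth Losses and Free Offset

Outside the smooth case, we restore the superscript $\delta$ on regularized quantities. Choose $\delta=n^{-2c}$, with an absolute $c>0$ so small that every term $O(n^{-1/2})$ in this article is $\prec n^{-c}=\sqrt\delta$. Let $\tilde\ell$ and $\tilde\ell^\delta$ be built from $\ell$ and $\ell^\delta$ with the same pair (14). By (2) and (4), $0\le\tilde\ell^\delta-\tilde\ell\le2L\delta\,\mathbb E\pi$.

**Penalized offset.** For $\lambda=1$, both $\sup|F^{\pi,\delta}-F^\pi|$ and $\sup|\tilde F^\delta-\tilde F|$ are $\prec\delta$. By strong convexity, regularization moves each minimizer by $\prec\sqrt\delta$. With (17),
$$\|\bar\beta-\tilde\beta\|+|\bar b-\tilde b|\prec\sqrt\delta.\tag{18}$$
Bounding $w$ by the gradient at zero also shows that $w\prec1$, and so $r_k\prec1$.

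**Free offset: the slope.** Let $\lambda=0$. The exceptional event of Section 2.1 can be ignored, since all quantities have polynomially bounded moments.

Comparison with the objective at the origin gives $\|\beta^\pi\|\prec1$. For the class in which $y_ib^\pi\le0$, it also gives
$$\frac1n\sum_{i\in\mathcal C_k}\pi_i\big(|b^\pi|-|x_i^{\mathsf T}\beta^\pi|\big)_+\prec1 .$$
Since $\|X\|\prec\sqrt n$, we obtain $|b^\pi|\prec1$. The same bounds hold for the regularized solution, so $r_k\prec1$. For either value of $\lambda$, $V_k\le\operatorname{tr}\Sigma_k/n\le K^2+1$.

From (2), taking $A=0$ for the upper bound,
$$\frac{\mathbb E\pi}L(-u)_+-\frac{V\,\mathbb E\pi^2}{2L^2}\le\tilde\ell(u)\le\mathbb E\pi\ \mathbb E\ell(u+\sqrt r\xi),\qquad\tilde\ell\ge0 .$$
So the minimizers of $\tilde F$ and $\tilde F^\delta$ exist and are $\prec1$ as well. By convexity, $\sup_u|\tilde\ell'(u)|/(1+|u|)\prec1$. Hence all four objectives have Lipschitz constants $\prec1$ on the region considered.

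At these points, an objective and its regularized version differ by $\prec\delta$. The minimizer of either therefore minimizes the other up to $\prec\delta$. Strong convexity in $\beta$ and (17) give
$$\|\beta^\pi-\beta^{\pi,\delta}\|\prec\sqrt\delta,\qquad\|\bar\beta-\tilde\beta\|\prec\sqrt\delta.\tag{19}$$

**Free offset: the intercept.** Optimal offsets need not be unique, so we prove that
$$\tilde F(\bar\beta,\bar b)-\min\tilde F\prec\sqrt\delta.\tag{20}$$
Let $t_\pi=b^\pi-b^{\pi,\delta}\prec1$ and $\bar t=\mathbb E_\pi t_\pi$. With $u_i$ the margins of the regularized fit, define
$$J_\pi(t)=\frac1n\sum_i\pi_i\big[\ell^\delta(u_i+y_it)-\ell^\delta(u_i)\big],\qquad J(t)=\mathbb EJ_\pi(t).$$
By (19), the point $(\beta^{\pi,\delta},b^\pi)$ minimizes $F^{\pi,\delta}$ up to $\prec\sqrt\delta$. Thus $J_\pi(t_\pi)\prec\sqrt\delta$.

For each $t$, Lemma 3 gives $J_\pi(t)-J(t)=(1+t^2)\,O(n^{-1/2})$. Moreover $\sup_t|J_\pi'(t)|/(1+|t|)=O(1)$. Using a grid of mesh $1/n$ on $[-n,n]$, and the derivative bound outside this interval, we find
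$$\sup_t\frac{|J_\pi(t)-J(t)|}{(1+|t|)^3}=O(n^{-1/2}).$$
As $J$ is convex, $J(\bar t)\le\mathbb E_\pi J(t_\pi)$. It follows that
$$\mathbb E_\pi J_\pi(\bar t)\le\mathbb E_\pi J_\pi(t_\pi)+O(n^{-1/2}).\tag{21}$$

Let $u_i^*=\bar\eta_i+V\bar g(\bar\eta_i)$. Use the optimizer $A$ of (2) at $u_i^*$ as a candidate at $u_i^*+y_i\bar t$. This gives
$$\tilde\ell^\delta(u_i^*+y_i\bar t)-\tilde\ell^\delta(u_i^*)\le\mathbb E_\xi\varphi_i(\bar\eta_i+\sqrt r\xi),$$
where
$$\varphi_i(\eta)=\mathbb E_{\pi_i}\pi_i\big[\ell^\delta(P(\eta)+y_i\bar t)-\ell^\delta(P(\eta))\big].$$
The first three derivatives of $\varphi_i$ are $O(1)$, uniformly in $\eta$. Apply Lemma 4, (15) and (16), and sum over $i$:
$$\tilde F^\delta(\bar\beta^\delta,\bar b)-\tilde F^\delta(\bar\beta^\delta,\bar b^\delta)\le\mathbb E_\pi J_\pi(\bar t)+\tfrac12\delta^2\bar b^2+O(n^{-1/2}).$$
Combining this with (17), (19) and (21) proves (20).

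## 3. Main Results

### 3.1. Asymptotic Equivalence

Let $\rho_n=n^{-1/2}$ in the smooth case, and $\rho_n=n^{-c}$ otherwise. Estimates (17)–(20) prove the following.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\tilde\ell_k$ be the convex loss (2) built from $\ell_k$, the weight law of class $k$, and the deterministic scalars $V_k,r_k\prec1$ of (10). Then the bagged classifier and the single fit (3) satisfy*
$$\|\bar\beta-\tilde\beta\|\prec\rho_n .$$
*If the offset is penalized, $|\bar b-\tilde b|\prec\rho_n$. If it is free, $(\bar\beta,\bar b)$ minimizes $\tilde F$ up to an error $\prec\rho_n$.*

The two vectors thus agree on the given training set, which is stronger than equality of their limiting risks. Each member of the ensemble behaves as the single fit plus noise.

**Theorem 2.** *Under the same assumptions, for $k=1,2$,*
$$\mu_k^{\mathsf T}(\beta^\pi-\tilde\beta)\prec\rho_n,\qquad(\beta^\pi)^{\mathsf T}C_k\beta^\pi-\tilde\beta^{\mathsf T}C_k\tilde\beta-r_k\prec\rho_n.\tag{22}$$
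*For a new observation $x$ of class $k$,*
$$\sup_\varphi\big|\mathbb E_\pi\varphi(x^{\mathsf T}\beta^\pi)-\mathbb E_\xi\varphi(x^{\mathsf T}\tilde\beta+\sqrt{r_k}\,\xi)\big|\prec\rho_n,\tag{23}$$
*where $\varphi$ ranges over functions whose first three derivatives are bounded by 1. If the offset is penalized, also $b^\pi-\tilde b\prec\rho_n$.*

*Proof.* Consider first the regularized problem. By Lemma 3, $\mu_k^{\mathsf T}(\beta^\pi-\bar\beta)$ and $b^\pi-\bar b$ are $O(n^{-1/2})$. Hence
$$r_k=\mathbb E\big[(\beta^\pi)^{\mathsf T}C_k\beta^\pi-\bar\beta^{\mathsf T}C_k\bar\beta\big]+O(n^{-1}).$$
Both quadratic forms concentrate by Lemma 3. Together with Lemma 4, this gives all the claims with $(\bar\beta,\bar b)$ in place of $(\tilde\beta,\tilde b)$. Section 2.2.5 and Theorem 1 transfer them to the original problem, since $x^{\mathsf T}v/\|v\|\prec1$ for $v$ independent of $x$. ∎

The theorem also covers majority voting. Let $L$ be fixed and $\lambda=1$, and apply (23) to a smooth step of width $h=\rho_n^{1/5}$. With probability tending to one, the vote of the infinite ensemble at $x$ has the sign of $x^{\mathsf T}\tilde\beta+\tilde b$, unless this score lies in $[-2h,2h]$.

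### 3.2. Computing the Ensemble with Three Fits

The four scalars can be estimated from two members of the ensemble, without knowing the law of the data.

**Algorithm 1** Infinite bagging

1. Draw independent weights $\pi,\pi'$ and solve the regularized problem for each. This gives $(u_i,a_i,D_i,Q)$ and $(u_i',a_i')$.
2. With $H_i=z_i^{\mathsf T}Qz_i/n$, set
$$\hat V_k=\frac1{n_k}\sum_{i\in\mathcal C_k}\frac{H_i}{1-D_iH_i},\qquad\hat r_k=\frac1{2n_k}\sum_{i\in\mathcal C_k}\big(u_i-u_i'-\hat V_k(a_i-a_i')\big)^2 .$$
3. Return a minimizer of (3) for the parameters $(\hat V_k,\hat r_k)$.

**Theorem 3.** *The conclusions of Theorem 1 hold for the output of Algorithm 1.*

*Proof.* It suffices to verify (14). By the Sherman–Morrison formula, $H_i/(1-D_iH_i)=z_i^{\mathsf T}Q_i^\circ z_i/n$. This is $V_k+O(n^{-1/2})$ by Lemma 2(c) and (11).

Replacing $\hat V_k$ by $V_k$ therefore changes $\hat r_k$ by $O(n^{-1/2})$. The resulting average concentrates by Lemma 3. By (15), each square in it is $(\eta_i-\eta_i')^2+O(n^{-1/2})$. Finally, by (9),
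$$\mathbb E(\eta_i-\eta_i')^2=\mathbb E\|w_{(i)}-w'_{(i)}\|_k^2=2r_k+O(n^{-1}).\qquad∎$$

For comparison, an average of $N$ members has mean squared error $\mathbb E\|\beta^\pi-\bar\beta\|^2/N$. For fixed $L$, this is at least $(r_k-o(1))/(KN)$. In the smooth case, Algorithm 1 has mean squared error at most $n^{-1+o(1)}$. When $r_k$ stays away from zero, it thus matches $n^{1-o(1)}$ fits.

### 3.3. Insights and Remarks

#### 3.3.1. Shape of the Bagged Loss

As $V,r\to0$, formula (2) tends to $(\mathbb E\pi)\ell$. This is the classical identification of resampling with reweighting, and $V$ and $r$ measure its failure in large dimension.

For the square loss $\frac\tau2(1-u)^2$ and Bernoulli($q$) weights, Lemma 1 gives, up to a constant,
$$\tilde\ell(u)=\frac{q\tau}{1+(1-q)V\tau}\cdot\frac{(1-u)^2}2 .$$
Only the scale changes, which recovers the equivalence between subsampling and ridge regularization.

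For the hinge loss, $g(\eta)=\max\{0,\min\{(1-\eta)/V,\tau\pi\}\}$. Let $G(t)=t\Phi(t)+\Phi'(t)$. For $r>0$,
$$\bar g(\eta)=\frac{\sqrt r}V\,\mathbb E\left[G\Big(\frac{1-\eta}{\sqrt r}\Big)-G\Big(\frac{1-\eta-V\tau\pi}{\sqrt r}\Big)\right],\qquad\tilde\ell'\big(\eta+V\bar g(\eta)\big)=-\bar g(\eta).\tag{24}$$
Since $-1/V<\bar g'<0$, this loss is smooth and strictly convex. In particular, it is not a reweighted hinge. Under-bagging smooths the loss of the minority class as well, even though that class is never resampled.

#### 3.3.2. Class Proportions

For Gaussian classes, the accuracy of $(\beta,b)$ on class $k$, with label $y$, is
$$\Phi\Big(y(\mu_k^{\mathsf T}\beta+b)\big/\sqrt{\beta^{\mathsf T}C_k\beta}\Big).$$
By (22), passing from an undersampled SVM to $\tilde\beta$ at the same offset asymptotically preserves the numerator and lowers the squared denominator by $r_k$. This benefits every class whose accuracy exceeds one half. The reduction is strict as soon as the classifier overfits the undersampled class.

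**Proposition 1.** *Let $L$ be fixed, let $C_k\succeq I/K$, and let class $l$ have Bernoulli($q$) weights with $q<1$. For $i\in\mathcal C_l$, put*
$$\gamma=\mathbb E[y_ix_i^{\mathsf T}\beta^\pi\mid\pi_i=1]-\mathbb E[y_ix_i^{\mathsf T}\beta^\pi\mid\pi_i=0].$$
*Then $r_k\ge q(1-q)\gamma^2/K^4-o(1)$.*

*Proof.* Let $v_i=\mathbb E_\pi[\beta^\pi\mid\pi_i=1]-\mathbb E_\pi[\beta^\pi\mid\pi_i=0]$. Bessel's inequality for the orthogonal variables $\pi_i-q$ gives
$$\mathbb E_\pi\|\beta^\pi-\bar\beta\|^2\ge q(1-q)\sum_{i\in\mathcal C_l}\|v_i\|^2 .$$
By Cauchy–Schwarz, $\gamma^2\le Kp\,\mathbb E\|v_i\|^2$. By (22) and Theorem 1, $r_k\ge\mathbb E\|\beta^\pi-\bar\beta\|^2/K-o(1)$. It remains to use $n_l/p\ge K^{-2}$. ∎

For convex test losses, we obtain monotonicity in the class sizes without Gaussianity. Take $\lambda=1$, so that $z=y(x,1)$. Fix a convex Lipschitz function $\psi$, weights $\omega_k\ge0$ and a constant $L_0$. Define the test risk
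$$R(w)=\sum_k\omega_k\,\mathbb E_{z\sim\mathcal C_k}\psi(z^{\mathsf T}w).$$
Given $m_k$ observations of class $k$, consider the minimizer of
$$\frac12\|w\|^2+\sum_k\frac1{m_k}\sum_{i\in\mathcal C_k}\ell_k(z_i^{\mathsf T}w).$$
Let $R^*(m_1,m_2)$ be the infimum of its expected risk over all convex $L_0$-Lipschitz losses $\ell_1,\ell_2$.

**Theorem 4.** *Under Assumption 1, uniformly over $n/K\le m_k\le n_k$,*
$$R^*(n_1,n_2)\le R^*(m_1,m_2)+o(1).$$

*Proof.* Fix $\ell_1,\ell_2$, normalized to vanish at 0. In (1), use Bernoulli($m_k/n_k$) weights and the losses $(n/m_k)\ell_k$. Assumptions 2 and 3 hold with constants independent of these choices.

The retained class sizes differ from $m_k$ by $\prec\sqrt n$. Couple the retained sample with one of sizes exactly $m_k$, by adding or deleting that many points. The two objectives then differ by a function with Lipschitz constant $\prec n^{-1}\sqrt n\,n^{1/4}=n^{-1/4}$. So their minimizers differ by $\prec n^{-1/4}$.

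Since $R$ is convex and Lipschitz, Theorem 1 gives
$$\mathbb ER(\tilde w)\le\mathbb ER(\bar w)+o(1)\le\mathbb ER(w[\pi])+o(1).$$
By (2), $\tilde\ell_k$ has Lipschitz constant at most $(m_k/n_k)(n/m_k)L_0=(n/n_k)L_0$. Hence $\tilde w$ is the fit at sizes $(n_1,n_2)$ for the admissible losses $(n_k/n)\tilde\ell_k$. Take the infimum over $\ell_1,\ell_2$. ∎

#### 3.3.3. Hard Margins

Positive class weights have no effect on a hard-margin SVM. Bagging, by contrast, softens the margin of each undersampled class.

Take $\lambda=1$ and Bernoulli($q_k$) weights. Let $\mathcal G$ be the matrix $(z_i^{\mathsf T}z_j/n)$ of the retained points, and let $\mathcal E$ be the event $\mathcal G\succeq I/K$. On $\mathcal E$, let $w_h$ minimize $\|w\|$ subject to $z_i^{\mathsf T}w\ge1$ for the retained points. Outside $\mathcal E$, set $w_h=0$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose $\mathbb P(\mathcal E)\ge1-K/n$. Let $\tilde w$ be the fit of Theorem 1 for the hinge loss with $\tau=n^{c'}$, where $c'>0$ is a small absolute constant. Then*
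$$\mathbb E\|\mathbb E_\pi w_h-\tilde w\|^2\to0 .$$
*For $q_k<1$, the derivative $\tilde\ell_k'$ is Lipschitz with constant at most $(K+o(1))\,q_k/(1-q_k)$.*

*Proof.* On $\mathcal E$, write $w_h=\frac1n\sum_ja_jz_j$ with multipliers $a_j\geq 0$. Let $a'$ be the multipliers, and $\eta_i$ the margin of $z_i$, when the retained point $i$ is removed. Complementary slackness gives
$$a_i^2/K\le(a-a')^{\mathsf T}\mathcal G(a-a')\le a_i(1-\eta_i).$$
Both solutions have squared norm at most $\mathbf 1^{\mathsf T}\mathcal G^{-1}\mathbf 1/n\le K$. The second is independent of $z_i$, so $\eta_i\mathbf 1_{\mathcal E}$ has bounded moments of every order.

Thus $\mathcal E$ holds and $\max_ia_i\le\tau$, except with probability at most $2K/n$ for large $n$. In that case $w_h$ is the soft-margin solution. The latter always has squared norm at most $2\tau$, so the remaining event contributes $o(1)$. Theorem 1 applies with $L=\tau$, and its error $\tau^Cn^{-c+\varepsilon}$ vanishes for small $c'$.

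The matrix $Q_{(i)}$ is the identity on the orthogonal complement of the other retained points. Hence $\nu_i\ge1/K$ on $\mathcal E$ for retained $i$, and (11) gives $V_k\ge1/K-o(1)$. Finally, $0\le-\bar g'\le q_k/V_k$. So the slope $-\bar g'/(1+V_k\bar g')$ of $\tilde\ell'_k$ is at most $q_k/((1-q_k)V_k)$. ∎

## 4. Conclusion

Averaging the dual leave-one-out relation over the resampling shows that ridge-penalized convex learning is asymptotically closed under bagging. For these classifiers, choosing a resampling scheme is a way of choosing a loss. That loss is explicit and can be estimated from two fits, and the fit it defines removes the noise introduced by discarding data.

Several questions remain. The exponent $c$ obtained for the hinge loss comes from smoothing and is not expected to be sharp. The hard-margin result needs subsamples no larger than the dimension. Algorithm 1 has not been evaluated numerically here. Finally, the proof uses the linearity of (8), so an extension to other penalties, such as those in (Koriyama et al., 2024), would presumably have to transform the penalty together with the loss.

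## References

Adamczak, R. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20, 2015.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Bauschke, H. H., Goebel, R., Lucet, Y., and Wang, X. The proximal average: basic theory. *SIAM Journal on Optimization*, 19(2), 2008.

Bellec, P. C. and Koriyama, T. Asymptotics of resampling without replacement in robust and logistic regression. arXiv preprint, 2024.

Breiman, L. Bagging predictors. *Machine Learning*, 24(2), 1996.

Bühlmann, P. and Yu, B. Analyzing bagging. *The Annals of Statistics*, 30(4), 2002.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F., and Zdeborová, L. Analysis of bootstrap and subsampling in high-dimensional regularized regression. In *UAI*, 2024.

Du, J.-H., Patil, P., and Kuchibhotla, A. K. Subsample ridge ensembles: equivalences and generalized cross-validation. In *ICML*, 2023.

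El Karoui, N. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445, 2013.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110(36), 2013.

Elkan, C. The foundations of cost-sensitive learning. In *IJCAI*, 2001.

Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Koriyama, T., Patil, P., Du, J.-H., Tan, K., and Bellec, P. C. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.

LeJeune, D., Javadi, H., and Baraniuk, R. G. The implicit regularization of ordinary least squares ensembles. In *AISTATS*, 2020.

Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript.

Malzahn, D. and Opper, M. Approximate analytical bootstrap averages for support vector classifiers. In *NIPS*, 2003.

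Nakkiran, P., Venkat, P., Kakade, S., and Ma, T. Optimal regularization can mitigate double descent. In *ICLR*, 2021.

Patil, P. and Du, J.-H. Generalized equivalences between subsampling and ridge regularization. In *NeurIPS*, 2023.

Takahashi, T. A replica analysis of under-bagging. arXiv:2404.09779, 2024.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

Wallace, B. C., Small, K., Brodley, C. E., and Trikalinos, T. A. Class imbalance, redux. In *ICDM*, 2011.

Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
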